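\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NSW}{\mathrm{NSW}}

\title{Multi-Dimensional Matching Without Margin Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-sided matching in which Nash Social Welfare (NSW) is measured by gains over the uniform lottery. Aldridge (2026) optimizes NSW after projecting the objects' features onto one direction, and bounds the true NSW only when the discarded directions are small compared with every agent's gain. We remove this condition. In every market, our algorithm computes a feasible lottery whose geometric mean gain is at least $1-\epsilon$ times the true optimum. For arbitrary utilities it takes time nearly linear in the size of the utility matrix. With $N$ agents and objects, it takes time nearly linear in $N$ for up to four features, and subquadratic in $N$ for any fixed number. The time falls to $O(N)$ when the catalog has no extreme outliers. None of these bounds depends on how closely the agents agree. We also extend the exact $O(N\log N)$ result for deterministic assignments from one dimension to two.
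\end{abstract}

\section{Introduction}

Schools, jobs and products can be described by a few attributes, and participants in a matching market can report how much they value each one. A market with $I$ agents, $J$ objects and $X$ features then has a description of size $O(NX)$, where $N=I+J$. One would like to find a fair allocation in about the time it takes to read that description.

\subsection{The Challenge of Small Gains}

Fairness is measured here by the product of the agents' gains over a uniformly random assignment. A gain is a difference of two utilities, and it can be arbitrarily small when preferences are similar. A slight error in utilities or capacities can therefore make a gain negative and the welfare zero.

\subsection{Existing Approaches and Their Limitations}

Aldridge \cite{Ald} sorts agents and objects along the leading singular vector of the feature matrix. Her Theorem~5.8 shows that this is optimal among deterministic assignments for the projected utilities. Her Theorem~5.11 transfers the guarantee to true utilities if every projected gain of the output, and every true gain of the optimum, is at least $4\sqrt{X-1}\,\sigma_2$. Here $\sigma_k$ is the $k$th singular value. In an experiment where this margin condition fails, she reports $0.27\%$ of the best clipped NSW.

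Both exact problems are tractable in principle. The deterministic one is an assignment problem on the logarithms of the gains, and the one over lotteries is a convex program. Each has $IJ$ variables, so the difficulty is to combine a guarantee with speed.

\subsection{Our Approach}

We split each normalized preference into the market average and a remainder, whose size measures the agent's \emph{dissent}. Some lottery gives all agents gains proportional to their dissent. Errors that are small relative to dissent are therefore affordable. Small capacity violations cause only such errors, provided that one linear constraint, involving the average preference, is met accurately. We control capacities by exponential prices and the remaining constraint by bisection.

\subsection{Contributions}

Write $\ell=\log(N/\epsilon)$.
\begin{enumerate}
\item \textbf{An unconditional guarantee for true NSW} (Theorem~\ref{thm:main}). We obtain a $1-\epsilon$ fraction of the optimal geometric mean gain over all lotteries, with exact feasibility and ex-ante individual rationality.
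\item \textbf{Running times that do not depend on the preferences} (Theorems~\ref{thm:time} and~\ref{thm:linear}). For arbitrary utilities the time is $O(IJ\epsilon^{-2}\ell^3)$. For $X\le4$ it is $N(\ell/\epsilon)^{O(1)}$, and for every fixed $X$ it is subquadratic. If the catalog's leverage (Definition~\ref{def:lev}) is at most $N^{1/(5X)}$, then $O(N)$ time suffices, even for $\epsilon=N^{-1/(12X)}$.
\item \textbf{A characterization of positive NSW} (Proposition~\ref{prop:floor}). The optimum is zero only if some agent is indifferent among all objects or all agents have the same cardinal preferences.
\item \textbf{Exact deterministic matching in two dimensions} in $O(N\log N)$ time (Theorem~\ref{thm:two}).
\end{enumerate}

\section{Related Literature}

\subsection{Nash Bargaining in Matching Markets}

Hylland and Zeckhauser \cite{HZ} introduced matching by lottery under cardinal utilities. Our benchmark, Nash bargaining \cite{Nash} from the uniform lottery, is the one used by Abebe, Cole, Gkatzelis and Hartline \cite{ACGH}. Their mechanism is truthful and approximates utilities, whereas we approximate gains and do not address incentives.

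Hosseini and Vazirani \cite{HV} develop Nash bargaining models of matching markets. The closest algorithmic work is by Panageas, Tr\"obst and Vazirani \cite{PTV}, who analyze multiplicative weights and conditional gradient methods for these models. They allow general disagreement points, and their methods make polynomially many passes over the utility matrix. For general disagreement points, turning approximate feasibility into a relative guarantee on gains requires slack above the disagreement point. We show that the uniform lottery needs no such assumption. We know of no earlier nearly linear algorithm for this benchmark, even for an explicit utility matrix.

\subsection{Resource Sharing and Optimal Transport}

Our price updates adapt the exponential potentials of Garg and K\"onemann \cite{GK} and Young \cite{You}. Mixing two Lagrangian solutions is standard; see \cite{JV}. Low-rank correction of marginals \cite{AWR} and quantization \cite{BGGS} are used in optimal transport to obtain additive guarantees. The new ingredient is the analysis by dissent, which makes all these errors relative to the gains. Theorem~\ref{thm:two} is a reduction to transport on the circle, whose structure is due to Delon, Salomon and Sobolevski \cite{DSS}.

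\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Markets & Guarantee & Time\\
\midrule
\cite[Thm.~5.8]{Ald} & one dimension & exact, deterministic & $O(N\log N)$\\
\cite[Thm.~5.11]{Ald} & margin condition & depends on margins & $O(N\log N)$\\
Theorem~\ref{thm:two} & two dimensions & exact, deterministic & $O(N\log N)$\\
Theorem~\ref{thm:time} & arbitrary utilities & $1-\epsilon$, lotteries & $\tilde O(IJ)$\\
Theorem~\ref{thm:time} & $X\le4$ & $1-\epsilon$, lotteries & $\tilde O(N)$\\
Theorem~\ref{thm:time} & $X\ge5$ & $1-\epsilon$, lotteries & $O(N^{2-2/\lceil X/2\rceil+\delta})$\\
Theorem~\ref{thm:linear} & leverage $\le N^{1/(5X)}$ & $1-\epsilon$, lotteries & $O(N)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for fixed $X$, $\epsilon$ and $\delta>0$. The notation $\tilde O$ hides powers of $\log N$.}
\end{table}

\section{Model and Definitions}

\subsection{The Matching Problem}

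Object $j$ has an integer capacity $M_j\ge1$, and $\sum_jM_j=I$. Put $\nu_j=M_j/I$. Agent $i$ has utility $U_{ij}\in\R$ for object $j$. In a \emph{feature market}, $U_{ij}=u_i\cdot f_j$ with $u_i,f_j\in\R^X$, and $F$ is the matrix with rows $f_j$.

\begin{definition}[Allocation]
An allocation is a nonnegative $I\times J$ matrix $P$ whose rows $P_i$ sum to $1$ and whose $j$th column sums to $M_j$. It is deterministic if it is integral. The uniform allocation $P^{\mathrm u}$ has every row equal to $\nu$.
\end{definition}

Every allocation is the expectation of a lottery over deterministic ones.

\subsection{Nash Social Welfare}

\begin{definition}[Gains and welfare]
Let $o_i=\sum_j\nu_jU_{ij}$, $a_i=(U_{ij}-o_i)_j\in\R^J$ and $g_i(P)=a_i\cdot P_i$. An allocation is individually rational if every $g_i(P)\ge0$. In that case $\NSW(P)=\prod_ig_i(P)$, and otherwise $\NSW(P)=0$. Put
\[
G(P)=\NSW(P)^{1/I},\qquad G^*=\max_PG(P).
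\]
\end{definition}

\begin{remark}
The formula for $o_i$ in \cite{Ald} is the unweighted mean over objects. It agrees with ours for equal capacities. For unequal capacities, the weights $\nu_j$ are needed for $o_i$ to be the utility of a uniformly random assignment.
\end{remark}

If some $a_i=0$, then $G^*=0$ and $P^{\mathrm u}$ is optimal. From now on every $a_i\ne0$.

\subsection{Gauge Normalization}

For $x\in\R^J$, let $\|x\|_\nu=\sum_j\nu_j|x_j|$.

\begin{definition}[Gauge]
A $K$-gauge is a norm $\|\cdot\|$ on a subspace $E\subseteq\{x:\nu\cdot x=0\}$ containing all $a_i$, such that $\|x\|_\nu\le\|x\|\le K\|x\|_\nu$ on $E$.
\end{definition}

Since $\nu_j\ge1/I$ and $\nu\cdot x=0$, every $x\in E$ satisfies
\begin{equation}\label{eq:basic}
\|x\|_\infty\le I\|x\|,\qquad \max_jx_j\ge\tfrac12\|x\|_\nu\ge\frac{\|x\|}{2K}.
\end{equation}
For an explicit utility matrix we use $\|\cdot\|_\nu$, so $K=1$. Feature markets need a gauge that is cheaper to evaluate, and a standard greedy choice of basis gives one.

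\begin{lemma}\label{lem:gauge}
For fixed $X$, in $O(N)$ time we can change the coordinates of a feature market, preserving the $a_i$ and not increasing $X$, so that the following hold: $\sum_j\nu_jf_j=0$, each column of $F$ has $\|\cdot\|_\nu$-norm $1$, and $\|Fu\|:=\|u\|_1$ is a $2^X$-gauge.
\end{lemma}
\begin{proof}
Center the features and restrict to their span, so that $F$ has full column rank. For $k=1,\dots,X$, choose $b_k$ orthogonal to $d_1,\dots,d_{k-1}$ with $\|Fb_k\|_\nu=1$, and put $d_k=\sum_j\nu_j\operatorname{sign}(b_k\cdot f_j)f_j$. Then $d_k\cdot b_k=1$ and $d_k\cdot b_l=0$ for $l>k$, so the $b_k$ form a basis. Also $|d_k\cdot u|\le\|Fu\|_\nu$ for every $u$. For $u=\sum_k\xi_kb_k$, expanding $d_k\cdot u$ gives
\[
|\xi_k|\le\|Fu\|_\nu+\sum_{l<k}|\xi_l|.
\]
Hence $\|\xi\|_1\le2^X\|Fu\|_\nu$. The triangle inequality gives $\|Fu\|_\nu\le\|\xi\|_1$. Use the coordinates $\xi$ for agents and $(b_k\cdot f_j)_k$ for objects.
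\end{proof}

Multiplying an agent's utilities by a positive number does not affect welfare ratios. As in \cite{Ald}, we use this to normalize, and we take $\|a_i\|=1$ for all $i$.

\begin{definition}[Dissent]
Put
\[
\bar a=\frac1I\sum_ia_i,\qquad w_i=a_i-\bar a,\qquad \theta=\frac1I\sum_i\|w_i\|,\qquad \rho_i=\|w_i\|+\theta.
\]
We call $\rho_i$ the dissent of agent $i$.
\end{definition}

We have $\theta\le\rho_i\le4$, $\sum_i\rho_i=2I\theta$, $\|w_i\|\le I\theta$ and $\|w_i\|_\infty\le I^2\theta$.

\begin{definition}[Leverage]\label{def:lev}
For a centered feature matrix $F$, let $\kappa=\max_{Fu\ne0}\|Fu\|_\infty/\|Fu\|_\nu$.
\end{definition}

Thus no object lies more than $\kappa$ mean absolute deviations from the mean in any direction. Leverage depends on neither the agents nor the coordinates.

\section{Algorithm Evaluation Criteria}

\subsection{Accuracy and Running Time}

Given $\epsilon\in(0,1/2]$, we seek an individually rational allocation with $G(P)\ge(1-\epsilon)G^*$. Running times count real arithmetic operations, comparisons, logarithms, exponentials and floors. Hidden constants may depend on $K$, and on $X$ when it is fixed. An allocation is returned in a compact form from which an assignment can be drawn (Section~\ref{sec:draw}).

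\subsection{Attainable Gains}

For $\lambda\in\R^I_{\ge0}$, let
\[
W(\lambda)=\max_P\sum_i\lambda_ig_i(P),\qquad
\bar x=\frac1I\sum_i\lambda_ia_i,\qquad
D(\lambda)=\sum_i\|\lambda_ia_i-\bar x\|.
\]

\begin{lemma}\label{lem:W}
$\sum_i\lambda_i\rho_i\le12D(\lambda)$ and $D(\lambda)\le4K\,W(\lambda)$.
\end{lemma}
\begin{proof}
Write $x_i=\lambda_ia_i-\bar x$, $\mu=\|\bar x\|$ and $D=D(\lambda)$. Since $\|a_i\|=1$, we have $|\lambda_i-\mu|\le\|x_i\|$, and so $\|\mu a_i-\bar x\|\le2\|x_i\|$. Averaging gives $\|\mu\bar a-\bar x\|\le2D/I$. Therefore $\mu\sum_i\|w_i\|\le4D$, and
\[
\sum_i\lambda_i\rho_i\le2\mu\sum_i\|w_i\|+4\sum_i|\lambda_i-\mu|\le12D.
\]

For the second claim, let $\chi_{ij}$ be the indicator of $x_{ij}>0$. Put $\chi_{i\bullet}=\sum_j\nu_j\chi_{ij}$, $\chi_{\bullet j}=\frac1I\sum_i\chi_{ij}$ and $\chi_{\bullet\bullet}=\sum_j\nu_j\chi_{\bullet j}$. The matrix
\[
P_{ij}=\nu_j\Big(1+\tfrac12(\chi_{ij}-\chi_{i\bullet}-\chi_{\bullet j}+\chi_{\bullet\bullet})\Big)
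\]
is nonnegative and has the row and column sums of an allocation. Using $\bar x\cdot\sum_iP_i=0$, then $\nu\cdot x_i=0$ and $\sum_ix_i=0$, we obtain
\[
\sum_i\lambda_ig_i(P)=\sum_ix_i\cdot P_i=\frac12\sum_{i,j}\nu_jx_{ij}\chi_{ij}=\frac14\sum_i\|x_i\|_\nu\ge\frac D{4K}.\qedhere
\]
\end{proof}

\begin{proposition}[Gains proportional to dissent]\label{prop:floor}
Some allocation $P^\circ$ has $g_i(P^\circ)\ge\rho_i/(48K)$ for all $i$. Every individually rational $P$ has $g_i(P)\le I^2\theta$ for all $i$. In particular, $G^*>0$ if and only if the normalized rows $a_i$ are not all equal.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:W}, $\max_P\sum_i\lambda_i\big(g_i(P)-\rho_i/(48K)\big)\ge0$ for every probability vector $\lambda$. The minimax theorem gives $P^\circ$. For any allocation, $\bar a\cdot\sum_iP_i=0$, so $\sum_ig_i(P)=\sum_iw_i\cdot P_i\le I^2\theta$ by \eqref{eq:basic}.
\end{proof}

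If $\theta=0$ we return $P^{\mathrm u}$. In the analysis of lotteries below, $\theta>0$.

\section{Proposed Methodology}

\subsection{Relaxed Allocations}

Set
\[
\tau=\frac{\epsilon}{101K},\qquad \eta=\frac\tau{10},\qquad
T_i=[2\tau\rho_i,\ I^2\theta],\qquad v_i(g)=\log\frac{g-\tau\rho_i}{\theta}.
\]
On $T_i$ we have $\log\tau\le v_i\le\log I^2$. Let
\[
\A_i=\{y\in\R^J_{\ge0}:\ \|y\|_1\le1+\eta,\ a_i\cdot y\in T_i\}.
\]

\begin{definition}[Relaxed allocation]
A matrix $Y$ is a relaxed allocation if $Y_i\in\A_i$ for all $i$ and its $j$th column sum is within $\tau M_j$ of $M_j$ for all $j$. Its value and imbalance are
\[
v(Y)=\sum_iv_i(a_i\cdot Y_i),\qquad z(Y)=\frac1\theta\sum_i\bar a\cdot Y_i.
\]
\end{definition}

Relaxed allocations form a convex set, on which $v$ is concave and $z$ is linear. For the analysis only, take an optimal allocation $P^*$ and define
\[
Q=(1-96K\tau-\tau)P^*+96K\tau P^\circ+\tau P^{\mathrm u}.
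\]
By Proposition~\ref{prop:floor}, $(1-97K\tau)g_i(P^*)+2\tau\rho_i\le g_i(Q)\le I^2\theta$. So $Q$ is a relaxed allocation with $z(Q)=0$, and
\begin{equation}\label{eq:Q}
V:=v(Q)\ge I\log\frac{(1-97K\tau)G^*}{\theta},\qquad g_i(Q)\le(1-\tau)\max_ja_{ij}.
\end{equation}

\begin{lemma}[Restoring feasibility]\label{lem:repair}
Let $Y$ be a relaxed allocation with $z(Y)\le\tau I$, row sums $r_i$ and column sums $c_j$. Put $\bar r=\frac1I\sum_ir_i$ and $\Lambda=2+2\tau-\bar r$. Then
\begin{equation}\label{eq:repair}
P_{ij}=\frac1\Lambda\Big(Y_{ij}+(1+\tau-r_i)\nu_j+\frac{(1+\tau)M_j-c_j}{I}\Big)
\end{equation}
is an allocation, and $g_i(P)\ge(a_i\cdot Y_i-\tau\rho_i)/(1+3\tau)$ for all $i$.
\end{lemma}
\begin{proof}
The three terms in parentheses are nonnegative. Together they sum to $\Lambda$ along each row and to $\Lambda M_j$ along column $j$. The bounds on the column sums give $|\bar r-1|\le\tau$, so $1\le\Lambda\le1+3\tau$. Since $a_i\cdot\nu=0$, we have $\Lambda g_i(P)=a_i\cdot Y_i-a_i\cdot c/I$. Finally,
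\[
\frac{a_i\cdot c}{I}=\frac{\theta z(Y)}I+w_i\cdot\Big(\frac cI-\nu\Big)\le\tau\theta+\tau\|w_i\|_\nu\le\tau\rho_i.\qedhere
\]
\end{proof}

\subsection{Bids}

We price the imbalance by a multiplier $\beta\in[0,\bar\beta]$, where $\bar\beta=(1+\log(I^2/\tau))/\tau$. Agent $i$ is assigned the concave objective
\[
h_i(y)=v_i(a_i\cdot y)-\beta\,\bar a\cdot y/\theta.
\]
For $y\in\A_i$ we have $|\bar a\cdot y|\le|a_i\cdot y|+|w_i\cdot y|\le3I^2\theta$. Therefore
\begin{equation}\label{eq:H}
|h_i(y)|\le H:=\log(I^2/\tau)+3\bar\beta I^2,\qquad |z(Y)|\le3I^3.
\end{equation}
These bounds do not involve $\theta$, which is why the running time will not.

The following search is used both to compute bids and to choose $\beta$.

\begin{lemma}[Bisection]\label{lem:bisect}
Let $\mathsf v$ be concave and $\mathsf z$ affine on a convex set, with $|\mathsf z|\le Z$. Suppose that for each $\mu\in[\mu_0,\mu_1]$ a procedure returns a point $\xi_\mu$ with $\mathsf v(\xi_\mu)+\mu\mathsf z(\xi_\mu)\ge V'$, and that $\mathsf z(\xi_{\mu_0})\le0\le\mathsf z(\xi_{\mu_1})$. For any $\zeta>0$, $O(\log(2+(\mu_1-\mu_0)Z/\zeta))$ calls yield a convex combination of two returned points with $\mathsf z=0$ and $\mathsf v\ge V'-\zeta$.
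\end{lemma}
\begin{proof}
Halve the interval, keeping the signs at its ends, until $\mu_1-\mu_0\le\zeta/Z$. Let $\mathsf z_0,\mathsf z_1$ be the values at the ends, and choose $t\in[0,1]$ with $(1-t)\mathsf z_0+t\mathsf z_1=0$. By concavity, the corresponding combination has
\[
\mathsf v\ge V'-(1-t)\mu_0\mathsf z_0-t\mu_1\mathsf z_1=V'-t\mathsf z_1(\mu_1-\mu_0)\ge V'-\zeta.\qedhere
\]
\end{proof}

\begin{definition}[Queries and bids]
Given prices $p\in\R^J$, a demand query for $x\in E$ returns an object $j$ and a factor $s\in[1-\eta,1+\eta]$ with
\[
sx_j-p_j\ge\max_k(x_k-p_k)-\eta/2.
\]
A bid of agent $i$ is a pair $(m,y)$, where $m$ is a probability vector, $y\in\A_i$, and $|y_j-m_j|\le\eta m_j$ for all $j$.
\end{definition}

A scan of the objects answers a query with $s=1$. The freedom in $s$ will save one dimension in Section~\ref{sec:complexity}.

\begin{lemma}[Computing a bid]\label{lem:bid}
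Let $S=4K(\|p\|_\infty+2\bar\beta I^2+1)/\tau$. With $O(\log(IS/\eta))$ demand queries, each of norm at most $2S$, we can find a bid supported on at most two objects such that
\[
h_i(y)-p\cdot m\ge h_i(Q_i)-p\cdot Q_i-\eta.
\]
The procedure does not need to know $Q$.
\end{lemma}
\begin{proof}
Put $\phi(g)=v_i(g)-\beta g/\theta$, so that $h_i(y)=\phi(a_i\cdot y)+\beta w_i\cdot y/\theta$. For $\mu\in[-S,S]$, query $x=\mu a_i+\beta w_i/\theta$. Its norm is at most $S+\bar\beta I\le2S$. If the answer is $(j,s)$, let $m_\mu$ be the $j$th unit vector and let $y_\mu=sm_\mu$.

Since $\|w_i\|_\infty\le I^2\theta$, the query guarantee implies
\[
\mu\,a_i\cdot y_\mu\ \ge\ \max_k\mu a_{ik}-2\|p\|_\infty-3\beta I^2-\frac\eta2\ \ge\ \max_k\mu a_{ik}-\frac{\tau S}{2K}.
\]
Take $\mu=\pm S$, and use \eqref{eq:basic} and \eqref{eq:Q}. This gives
\[
a_i\cdot y_{-S}\le0,\qquad a_i\cdot y_S\ge(1-\tau)\max_ka_{ik}\ge g_i(Q).
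\]
So the interval $T=T_i\cap(-\infty,a_i\cdot y_S]$ contains $g_i(Q)$. Let $g_\mu$ maximize $\phi(g)-\mu g$ over $T$. It is an endpoint or the stationary point, and is found in constant time.

Consider the convex set of triples $(m,y,g)$ in which $m$ is a probability vector, $|y_j-m_j|\le\eta m_j$ for all $j$, and $g\in T$. On this set define
\[
\mathsf v=\phi(g)+\beta w_i\cdot y/\theta-p\cdot m,\qquad \mathsf z=a_i\cdot y-g.
\]
Then $|\mathsf z|\le4I$. At $(m_\mu,y_\mu,g_\mu)$,
\begin{align*}
\mathsf v+\mu\mathsf z&=\big(\phi(g_\mu)-\mu g_\mu\big)+\big(x\cdot y_\mu-p\cdot m_\mu\big)\\
&\ge\phi(g_i(Q))-\mu g_i(Q)+(x-p)\cdot Q_i-\eta/2\\
&=h_i(Q_i)-p\cdot Q_i-\eta/2.
\end{align*}
Moreover $\mathsf z\le0$ at $\mu=-S$ and $\mathsf z\ge0$ at $\mu=S$. Apply Lemma~\ref{lem:bisect} with $\zeta=\eta/2$. The resulting triple has $a_i\cdot y=g\in T_i$. Hence $(m,y)$ is a bid and $\mathsf v=h_i(y)-p\cdot m$.
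\end{proof}

\subsection{Price Updates}

Let $R$ be the least positive integer with $\eta^2R\ge\log\bar\Phi$, where $\bar\Phi=2I+RI(2H+1)$. Then $R=O(\epsilon^{-2}\ell)$ and $\bar\Phi=(N/\epsilon)^{O(1)}$. Define convex functions
\[
\varphi_t(L)=A^te^{\eta L}+B^te^{-\eta L},\qquad A=1-\eta e^{2\eta},\quad B=1+\eta e^{-2\eta}.
\]
The constants are chosen so that
\begin{equation}\label{eq:phi}
\varphi_{t+1}(L)=\varphi_t(L)-\varphi_t'(L+2).
\end{equation}

\begin{algorithm}[h]
\caption{Bidding at a fixed multiplier $\beta$}\label{alg:price}
\begin{algorithmic}[1]
\State $L_j\gets0$ for all $j$
\For{$t=0,\dots,R-1$}
\For{$i=1,\dots,I$}
\State Compute a bid $(m_i^t,y_i^t)$ by Lemma~\ref{lem:bid} at prices $p_j=\varphi_t'(\lfloor L_j\rfloor+2)$
\State $L_j\gets L_j+m^t_{ij}/M_j$ for each $j$ in the support of the bid
\EndFor
\EndFor
\State \Return the matrix $Y^\beta$ with rows $\frac1R\sum_ty_i^t$
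\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:price}
$Y^\beta$ is a relaxed allocation, and $v(Y^\beta)-\beta z(Y^\beta)\ge V-2\eta I$. Throughout the run, $L_j\le2R$ and $|p_j|\le\bar\Phi$.
\end{lemma}
\begin{proof}
Let $\Phi_t=\sum_jM_j\varphi_t(L_j)$, evaluated after $t$ rounds, so that $\Phi_0=2I$. Fix round $t$. Let $p^i$ be the prices seen by agent $i$, and let $L'_j$ be the loads at the end of the round.

A bid raises $L_j$ to at most $\lfloor L_j\rfloor+2$. By convexity, agent $i$'s bid therefore raises $\sum_jM_j\varphi_t(L_j)$ by at most $p^i\cdot m_i^t$. Loads never decrease, so $p^i_j\le\varphi_t'(L'_j+2)$. Since $Q$ is an allocation,
\[
\sum_ip^i\cdot Q_i\le\sum_jM_j\varphi_t'(L'_j+2).
\]
Now \eqref{eq:phi}, Lemma~\ref{lem:bid} and $\sum_ih_i(Q_i)=V$ give
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le\sum_ip^i\cdot(m_i^t-Q_i)\le\sum_ih_i(y_i^t)-V+\eta I.
\end{equation}

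\emph{Value.} Sum \eqref{eq:step} over $t$. Using $\Phi_R\ge0$, $R\ge2/\eta$ and concavity,
\[
v(Y^\beta)-\beta z(Y^\beta)=\sum_ih_i(Y_i^\beta)\ge V-\eta I-2I/R\ge V-2\eta I.
\]

\emph{Capacities.} By \eqref{eq:H} and \eqref{eq:step}, every $\Phi_t\le\bar\Phi\le e^{\eta^2R}$. So the final loads satisfy $A^Re^{\eta L_j}\le e^{\eta^2R}$ and $B^Re^{-\eta L_j}\le e^{\eta^2R}$. As $\eta\le1/100$, we have $-\log A\le\eta(1+4\eta)$ and $\log B\ge\eta(1-3\eta)$. Hence
\[
1-4\eta\le L_j/R\le1+5\eta.
\]
The $j$th column sum of $Y^\beta$ lies between $(1-\eta)M_jL_j/R$ and $(1+\eta)M_jL_j/R$, so it is within $7\eta M_j\le\tau M_j$ of $M_j$. Row $i$ lies in $\A_i$ by convexity.

\emph{Prices.} In round $t$, $p_j\le\eta e^{2\eta}A^te^{\eta L'_j}\le\Phi_{t+1}$. Also $p_j\ge-\eta B^te^{-\eta L_j}\ge-\Phi_t$, where $L_j$ is the load at the start of the round.
\end{proof}

\subsection{The Welfare Guarantee}

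\begin{algorithm}[h]
\caption{Nash matching without a margin condition}\label{alg:main}
\begin{algorithmic}[1]
\State Normalize the rows $a_i$; if some $a_i=0$ or $\theta=0$, \Return $P^{\mathrm u}$
\State Compute $Y^0$ and $Y^{\bar\beta}$ by Algorithm~\ref{alg:price}
\If{$z(Y^0)\le0$} $Y\gets Y^0$
\ElsIf{$z(Y^{\bar\beta})\ge0$} $Y\gets Y^{\bar\beta}$
\Else\ obtain $Y$ by Lemma~\ref{lem:bisect}, applied to $\beta\mapsto Y^\beta$ with $\mathsf v=v$, $\mathsf z=-z$, $\zeta=\eta I$
\EndIf
\State \Return the allocation \eqref{eq:repair}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Unconditional NSW guarantee]\label{thm:main}
In every market, Algorithm~\ref{alg:main} returns an individually rational allocation $P$ with
\[
G(P)\ge(1-\epsilon)G^*.
\]
If $G^*>0$, every agent has $g_i(P)\ge\tau\rho_i/2>0$. The algorithm is deterministic. It runs Algorithm~\ref{alg:price} $O(\ell)$ times and makes $O(I\epsilon^{-2}\ell^3)$ demand queries.
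\end{theorem}
\begin{proof}
If the algorithm stops in line~1, then $G^*=0$. Otherwise we claim that $Y$ is a relaxed allocation with $v(Y)\ge V-3\eta I$ and $z(Y)\le\tau I$.

In the first branch, this is Lemma~\ref{lem:price}. In the second, that lemma gives $v(Y)\ge V-2\eta I$ and
\[
\bar\beta z(Y)\le v(Y)-V+2\eta I\le I\log(I^2/\tau)+I=\bar\beta\tau I.
\]
In the third, the claim follows from Lemmas~\ref{lem:price} and~\ref{lem:bisect}, and $O(\ell)$ runs suffice by \eqref{eq:H}.

Lemma~\ref{lem:repair} now gives $g_i(P)\ge\tau\rho_i/(1+3\tau)\ge\tau\rho_i/2$. Together with \eqref{eq:Q}, it also gives
\[
G(P)\ge\frac{\theta e^{v(Y)/I}}{1+3\tau}\ge\frac{(1-97K\tau)e^{-3\eta}}{1+3\tau}\,G^*\ge(1-101K\tau)G^*=(1-\epsilon)G^*.
\]
Each run computes $IR$ bids. Since $\|p\|_\infty\le\bar\Phi$, each bid takes $O(\ell)$ queries.
\end{proof}

\subsection{Exact Deterministic Matching in Two Dimensions}

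If lotteries are not permitted, the exact theorem of \cite{Ald} extends to a second dimension at the same cost. The lengths of the vectors factor out of the Nash product, leaving a transport problem on the circle. We include the discrete form of the argument of \cite{DSS}.

\begin{theorem}\label{thm:two}
For $X=2$, in $O(N\log N)$ time we can find a deterministic allocation of maximum NSW, or determine that all deterministic allocations have NSW zero.
\end{theorem}
\begin{proof}
Center the features and expand the objects into $I$ unit slots. If some agent or slot has the zero vector, all deterministic allocations have NSW zero. Otherwise sort the agents' angles $\alpha_i$ and the slots' angles $\omega_j$ in $[0,2\pi)$. Extend them to $\Z$ by $\alpha_{i+I}=\alpha_i+2\pi$ and $\omega_{j+I}=\omega_j+2\pi$.

We have $a_{ij}=\|u_i\|_2\|f_j\|_2\cos(\omega_j-\alpha_i)$, and the product of the lengths is the same for every assignment. Let $\psi(t)=-\log\cos t$ for $|t|<\pi/2$, and $\psi(t)=+\infty$ elsewhere. Assignments with positive NSW correspond to bijections $j:\Z\to\Z$ that satisfy $j(i+I)=j(i)+I$ and have finite cost $\sum_{i=1}^I\psi(\omega_{j(i)}-\alpha_i)$. We must minimize this cost. By convexity, for $\alpha\le\alpha'$ and $\omega\le\omega'$,
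\begin{equation}\label{eq:monge}
\psi(\omega-\alpha)+\psi(\omega'-\alpha')\le\psi(\omega'-\alpha)+\psi(\omega-\alpha').
\end{equation}

Suppose a bijection of finite cost exists. Among those of minimum cost, take one minimizing $\sum_{i=1}^I(j(i)-i)^2$. If $j(i)>j(i+1)$, exchange these two values in every period. By \eqref{eq:monge} the cost does not rise, while the sum of squares falls, a contradiction. So the bijection is increasing, and hence it is a shift $j(i)=i+k$.

Let $C(k)=\sum_{i=1}^I\psi(\omega_{i+k}-\alpha_i)$. The maximum and minimum of $\omega_{i+k}-\alpha_i$ over $i$ are nondecreasing in $k$. The shifts of finite cost therefore form a possibly empty interval in $[-2I,2I]$, which binary search locates. Summing \eqref{eq:monge} for $\alpha_i,\alpha_{i+1},\omega_{i+k},\omega_{i+k+1}$ over one period gives $2C(k)\le C(k+1)+C(k-1)$. Another binary search then finds the best shift. Each step takes $O(I)$ time, and angles can be compared using determinants and inner products.
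\end{proof}

\begin{corollary}
In any feature market, scale $\|u_i\|_2=1$, project the original features onto their two leading right singular vectors, and apply Theorem~\ref{thm:two}. Suppose the output $P$ has smallest projected gain $\mu>2\sigma_3$, and a true deterministic optimum $P_{\mathrm{det}}$ has smallest gain $\gamma>2\sigma_3$. Then
\[
\NSW(P)\ge(1-2\sigma_3/\mu)^I(1-2\sigma_3/\gamma)^I\,\NSW(P_{\mathrm{det}}).
\]
\end{corollary}
\begin{proof}
The discarded part of $F$ has operator norm $\sigma_3$, so projection changes each gain by at most $2\sigma_3$. Apply this to each factor at $P$ and at $P_{\mathrm{det}}$, and use the projected optimality of $P$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

\subsection{Arbitrary Catalogs}

We use two data structures for a set of $n$ points under insertions and deletions.
\begin{itemize}
\item In $\R^3$, an extreme point in a query direction can be found in $O(\log^2n)$ time, with $O(\log^4n)$ amortized time per update \cite[Theorem~4.2 of the arXiv version]{Chan}.
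\item In $\R^d$, for fixed $d\ge4$ and $\delta>0$, and for $n\le m\le n^{\lfloor d/2\rfloor}$, the $k$ points in a query halfspace can be reported in $O(nm^{-1/\lfloor d/2\rfloor}\log n+k)$ time. Preprocessing takes $O(m^{1+\delta})$ time, and updates take $O(m^{1+\delta}/n)$ amortized time \cite{AM}.
\end{itemize}
In the second structure, stopping a query that exceeds its time bound for $k=0$ tests whether the halfspace is empty. A balanced tree of such structures finds a point in a nonempty halfspace, with logarithmic overhead. Balancing $m$ gives $O(n^{1-2/(\lfloor d/2\rfloor+1)+\delta})$ time per operation, after adjusting $\delta$.

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:main} can be implemented in time
\begin{enumerate}
\item[(a)] $O(IJ\epsilon^{-2}\ell^3)$ for an arbitrary utility matrix;
\item[(b)] $N(\ell/\epsilon)^{O(1)}$ for $X\le4$;
\item[(c)] $N^{2-2/\lceil X/2\rceil+\delta}(\ell/\epsilon)^{O(1)}$ for any fixed $X\ge5$ and $\delta>0$.
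\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take $K=1$ and answer each query by a scan.

For (b) and (c), use Lemma~\ref{lem:gauge} and represent $x=Fu$ by $u$. Then $\|f_j\|_\infty\le I$. By Lemmas~\ref{lem:bid} and~\ref{lem:price}, all queries have $\|u\|_1\le Z$ for a known $Z=(N/\epsilon)^{O(1)}$. Objects with the same $\lfloor L_j\rfloor$ have the same price, so there are at most $2R+1$ price classes.

Call $j$ small if $\|f_j\|_\infty\le\eta/(4Z)$. A small object has $|x_j|\le\eta/4$. Any small object in a price class is therefore within $\eta/2$ of the best small object in that class.

For every other object, choose $s_j^+\in[1,1+\eta)$ so that $\|s_j^+f_j\|_\infty$ is an integer power of $1+\eta$, and put $s_j^-=s_j^+/(1+\eta)$. Both factors are allowed in a query, and $\max(s_j^+x_j,s_j^-x_j)\ge x_j$. Each point $s_j^\pm f_j$ has a coordinate of the form $\pm(1+\eta)^k$ attaining its norm. So these points lie on $O(\ell/\eta)$ hyperplanes.

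Group the points by hyperplane and price class, and store each group in a dynamic structure of dimension $X-1$. To answer a query, maximize the inner product with $u$ in each group to within $\eta/2$. Add one small object from each price class that has one, and return the best candidate net of price. For $X\le4$, each maximization is an extreme-point query. For $X\ge5$, it takes $O(\ell)$ halfspace queries, by bisection on a threshold in $[-2IZ,2IZ]$.

There are $(\ell/\epsilon)^{O(1)}$ groups, and each object changes class at most $2R$ times per run. So there are $N(\ell/\epsilon)^{O(1)}$ operations on the structures, and all remaining work obeys the same bound. Since $\lfloor(X-1)/2\rfloor+1=\lceil X/2\rceil$, the claims follow.
\end{proof}

\subsection{Linear Time for Catalogs Without Outliers}

\begin{theorem}\label{thm:linear}
For fixed $X$ and every preference profile, an individually rational allocation with $G(P)\ge(1-\epsilon)G^*$ can be computed in time
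\[
O\big(N+\kappa^{2X}\epsilon^{-4X-2}\ell^4\big).
\]
This is $O(N)$ when $\kappa\le N^{1/(5X)}$ and $\epsilon\ge N^{-1/(12X)}$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:gauge}, normalize, and handle $G^*=0$ as before. Put
\[
K=2^X,\qquad \kappa_0=\max_j\|f_j\|_\infty\in[1,\kappa],\qquad \hat\tau=\frac{\epsilon}{404K},\qquad \delta=\frac{\epsilon\hat\tau}{16}.
\]

\emph{Rounding the market.} Divide the objects into pools by a grid of side $\delta$. Let $\hat f_j$ be the capacity-weighted mean of the pool of $j$. There are $J'=O((\kappa/\delta)^X)$ pools, and
\[
\|f_j-\hat f_j\|_\infty\le\delta,\qquad\|\hat f_j\|_\infty\le\kappa_0,\qquad\sum_jM_j\hat f_j=0.
\]
Divide the agents into levels by $k=\lfloor\log_2(\rho_i/\theta)\rfloor$, which takes $O(\log N)$ values. On level $k$, each $u_i$ is within distance $2^{k+1}\theta$ of the mean of all the $u_i$. Divide this level into types by a grid of side $\delta2^k\theta/(X\kappa_0)$. Let $\hat u_i$ be the vector of one fixed member of the type of $i$. There are $I'=O((\kappa/\delta)^X\log N)$ types, and $\|u_i-\hat u_i\|_1\le\delta\rho_i/\kappa_0$. Hats denote quantities in the market $(\hat u_i,\hat f_j)$.

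\emph{Gauge and dissent.} Jensen's inequality gives $\|\hat Fu\|_\nu\le\|u\|_1$. Also $\|\hat Fu\|_\nu\ge(1/K-\delta)\|u\|_1$. So $\|u\|_1$ is a $2K$-gauge for the rounded market, and every $\hat u_i$ is normalized in it. Each agent's vector has moved by at most $\delta\rho_i$, and their mean by at most $2\delta\theta$. Hence $\|\hat w_i\|\ge\|w_i\|-\delta\rho_i-2\delta\theta$ and $\hat\theta\ge(1-4\delta)\theta$. It follows that $\hat\rho_i\ge(1-7\delta)\rho_i\ge\rho_i/2$.

\emph{The optimum.} Let $\lambda\ge0$ and $\bar u=\frac1I\sum_i\lambda_iu_i$. Every allocation $P$ satisfies $\sum_{i,j}P_{ij}(f_j-\hat f_j)=0$. By Lemma~\ref{lem:W},
\begin{align*}
\sum_i\lambda_i\big(g_i(P)-\hat g_i(P)\big)
&=\sum_{i,j}P_{ij}\Big[(\lambda_iu_i-\bar u)\cdot(f_j-\hat f_j)+\lambda_i(u_i-\hat u_i)\cdot\hat f_j\Big]\\
&\le\delta D(\lambda)+\delta\sum_i\lambda_i\rho_i\le52K\delta\,W(\lambda).
\end{align*}
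As $52K\delta\le\epsilon/4$, we get $\hat W(\lambda)\ge(1-\epsilon/4)\sum_i\lambda_ig_i(P^*)$ for all $\lambda\ge0$. By the minimax theorem, one allocation has $\hat g_i\ge(1-\epsilon/4)g_i(P^*)$ for all $i$. Thus $\hat G^*\ge(1-\epsilon/4)G^*$.

\emph{The output.} Run Algorithm~\ref{alg:main} on the rounded market with accuracy $\epsilon/2$, treating each pool as one object. Its parameter $\tau$ is then $\hat\tau$. Split each share of a pool among the pool's objects in proportion to capacity. The resulting $P$ has $\sum_jP_{ij}f_j=\sum_jP_{ij}\hat f_j$. Theorem~\ref{thm:main} gives $\hat g_i(P)\ge\hat\tau\rho_i/4$, so
\[
g_i(P)\ge\hat g_i(P)-\delta\rho_i\ge(1-\epsilon/4)\hat g_i(P).
\]
Therefore $G(P)\ge(1-\epsilon/4)^2(1-\epsilon/2)G^*\ge(1-\epsilon)G^*$.

\emph{Time.} Forming pools and types takes $O(N+I'+J')$ time. In Algorithm~\ref{alg:price}, process the agents of each type consecutively. They submit the same bid until some $\lfloor L_j\rfloor$ changes. A bid has at most two objects in its support, so the length of such a batch is found in constant time. A run has $O(R(I'+J'))$ batches, each costing $O(J'\ell)$.

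Store only the average row of $Y^\beta$ for each type. Averaging preserves column sums, membership in $\A_i$ and $z$, and it does not decrease $v$. So Lemma~\ref{lem:price} and Theorem~\ref{thm:main} still hold. The $O(\ell)$ runs cost $O(R(I'+J')J'\ell^2)$, which gives the stated bound.
\end{proof}

\subsection{Drawing an Assignment}\label{sec:draw}

Kang and Payor \cite{KP} round a fractional circulation on $m$ edges in $O(m\log m)$ time. Each edge is rounded up or down, and its expectation is preserved. In particular, they can round a sparse matrix while keeping integral row and column sums fixed.

The matrix \eqref{eq:repair} consists of $O(IR)$ explicit entries and two nonnegative rank-one terms. To make such a term sparse, lay out its row sums as consecutive arcs of a circle whose length is the term's total mass. Lay out its column sums in the same way, rotated uniformly at random. The matrix of overlap lengths has $O(N)$ nonzero entries and the same row and column sums, and its expectation is the original term. Rounding then yields an assignment with expectation $P$ in $N(\ell/\epsilon)^{O(1)}$ time.

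In Theorem~\ref{thm:linear}, round the table of total mass between types and pools. Then choose the agents within each type, and the slots within each pool, in independent uniformly random orders. This fits within that theorem's time bound.

\section{Limitations}

\subsection{Modeling Assumptions}

Theorem~\ref{thm:main} concerns expected gains, and a realized assignment may leave an agent below her disagreement utility. The factor $1-\epsilon$ applies to the geometric mean, so the factor for the product is $(1-\epsilon)^I$. We do not claim that each agent separately receives nearly her optimal gain, or that the algorithms are strategyproof.

\subsection{Many Features Together with Outliers}

We do not obtain nearly linear time when $X\ge5$ and leverage is large. The next reduction shows that this case contains a geometric search problem.

\begin{proposition}
Let $r\ge2$ and $b_1,\dots,b_r,c_1,\dots,c_r\in\Z^d$, with $0\le b_i\cdot c_j\le q$. Suppose the pairs with $b_i\cdot c_j=0$ form a perfect matching. For $\alpha\in(0,1]$, there is an explicit market with $d+1$ features and $I=\lceil4q/\alpha^2\rceil r$ agents in which every allocation with $G(P)\ge\alpha G^*$ puts total mass at least $\alpha^2r/4$ on these pairs.
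\end{proposition}
\begin{proof}
Take $r$ special objects $(c_j,1)$ and $I-r$ objects at the origin, all of unit capacity. Take $r$ special agents $(-b_i,0)$ and $I-r$ ordinary agents $(0,-1)$. All utilities are nonpositive. The matching gives everyone utility zero, so it maximizes all gains at once. These maximal gains are positive, and equal $r/I$ for ordinary agents.

If $G(P)\ge\alpha G^*$, the ordinary agents have geometric mean gain at least $\alpha^{I/(I-r)}r/I\ge\alpha^2r/I$. Their total gain is then at least $\alpha^2r/2$. This total equals $(I-r)r/I-(r-t)\le t$, where $t$ is the mass of special objects held by special agents. Each special agent has $o_i\ge-rq/I\ge-\alpha^2/4$. By individual rationality, she holds mass at most $\alpha^2/4$ on objects with $b_i\cdot c_j\ge1$. Subtracting gives the claim.
\end{proof}

A nearly linear constant-factor algorithm for every fixed $X$, with sampling, would thus list $\Omega(r)$ of these pairs in expectation in $\tilde O(rq)$ time. This is a search variant of Hopcroft's incidence problem, for which we know no such algorithm. The reduction is evidence of difficulty only; it is not a lower bound.

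\section{Numerical Illustrations}

The three-agent example of \cite{Ald} has utility rows
\[
(66.66,\,54.46,\,33.15),\qquad(58.64,\,58.04,\,34.03),\qquad(45.53,\,41.73,\,24.82).
\]
Every deterministic allocation has NSW zero. The preferences differ, so Proposition~\ref{prop:floor} gives $G^*>0$. Indeed, the allocation with rows
\[
(0.6,\,0,\,0.4),\qquad(0,\,0.73,\,0.27),\qquad(0.4,\,0.27,\,0.33)
\]
has gains of about $1.83$, $1.32$ and $0.31$.

Lotteries help even with one feature. Take objects $3,1,-1,-3$ and agents $1,1,-1,-1$. The best deterministic NSW is $9$, while sharing each pair of objects equally gives $16$. The conditional bound of \cite{Ald} must therefore be read against the deterministic optimum. Theorem~\ref{thm:main} uses the larger benchmark.

\section{Conclusion}

Nash welfare over the uniform lottery can be approximated to any relative accuracy without a spectral or margin assumption. The cost is nearly linear in the size of the utility matrix, and smaller when utilities come from a few features. Two questions remain open: whether nearly linear time is possible for all catalogs with five or more features, and whether the dependence on $1/\epsilon$ can be made polylogarithmic for explicit utility matrices.

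\begin{thebibliography}{99}\small
\bibitem{ACGH} R. Abebe, R. Cole, V. Gkatzelis and J. D. Hartline. A truthful cardinal mechanism for one-sided matching. \emph{SODA}, 2020.
\bibitem{AM} P. K. Agarwal and J. Matou\v{s}ek. Dynamic half-space range reporting and its applications. \emph{Algorithmica} 13, 1995.
\bibitem{Ald} I. Aldridge. Multi-dimensional matching. arXiv:2609.29958, 2026.
\bibitem{AWR} J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem{BGGS} G. Beugnot, A. Genevay, K. Greenewald and J. Solomon. Improving approximate optimal transport distances using quantization. arXiv:2102.12731, 2021.
\bibitem{Chan} T. M. Chan. Dynamic geometric data structures via shallow cuttings. \emph{SoCG}, 2019. arXiv:1903.08387.
\bibitem{DSS} J. Delon, J. Salomon and A. Sobolevski. Fast transport optimization for Monge costs on the circle. \emph{SIAM J. Appl. Math.} 70, 2010.
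\bibitem{GK} N. Garg and J. K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{HV} M. Hosseini and V. V. Vazirani. Nash-bargaining-based models for matching markets: one-sided and two-sided; Fisher and Arrow--Debreu. \emph{ITCS}, 2022.
\bibitem{HZ} A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. \emph{J. Political Economy} 87, 1979.
\bibitem{JV} K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM} 48, 2001.
\bibitem{KP} D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.
\bibitem{Nash} J. Nash. The bargaining problem. \emph{Econometrica} 18, 1950.
\bibitem{PTV} I. Panageas, T. Tr\"obst and V. V. Vazirani. Time-efficient algorithms for Nash-bargaining-based matching market models. arXiv:2106.02024.
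\bibitem{You} N. E. Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS}, 2001.
\end{thebibliography}

\end{document}
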